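# Asymptotically Optimal Pre-Buffering for Adaptive Video Streaming in Arbitrarily Varying Wireless Networks with Rate Headroom

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long the users of a multi-helper wireless network must pre-buffer in order to stream smoothly at near-optimal quality, when no statistical model of the channels is available. Every frame of $T\ge2$ slots is assumed to support, in hindsight, $s>1$ times the constant bit rate of the lowest quality level for all users at once. Users have bounded speed, helpers have bounded range, at most $n$ users occupy any unit square, and video is not prefetched ahead of the request schedule. We require a buffer underrun rate of at most $\beta$ and a utility within $\varepsilon$ per user of the $T$-slot lookahead oracle. We prove that, as $\min\{n,1/\beta\}\to\infty$, the least pre-buffering time that works on every such sample path is

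$$(1+o(1))\,\frac{T}{x}\,\ln\min\{n,1/\beta\}\quad\text{slots},$$

where the exponent $x$ is given by an explicit scalar recursion. The case $\beta=0$ is included: our policy then misses no deadline at all, with a pre-buffering time that does not depend on the size of the network. The converse holds for all causal policies, including centralized and randomized ones. A fully decentralized version of the policy attains the large-$T$ limit of the optimal exponent.

## I. Introduction

A streaming user cares about the quality of the video, the wait before playback starts, and the interruptions that follow. In a dense wireless network these quantities are coupled across users, who compete for the same helper stations over channels that change as they move.

Bethanabhotla, Caire and Neely [1] studied this system without assuming stationarity or ergodicity. Building on universal scheduling [3], they gave a drift plus penalty (DPP) policy whose *requested* utility is within $O(1/V)$ of that of an oracle with $T$-slot lookahead, with $O(V)$ average backlog. Playback deadlines were handled separately, by a heuristic that estimates recent delays. The sequel [2] introduced a single request queue per user and kept the heuristic, on the grounds that deterministic delay bounds may be unavailable or too loose. It thus remained unknown how much pre-buffering smooth streaming requires, and how this depends on the quality target and on the number of users.

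Sharp results on pre-buffering are known for a single receiver under stochastic models, such as Poisson packet arrivals [7] and multipath delivery with random delays [8]. For adversarial channels, [5] studies stability, and [6] bounds the tradeoff between utility regret and total backlog with the number of users treated as a constant. The worst-case delay guarantees of [4] are obtained by allowing packets to be dropped. In the variable-processor cup game, a speedup of $1+\epsilon$ gives backlog $O(\epsilon^{-1}\log n)$ [9]. This anticipates the order of our bound, in a model without user-dependent channels or quality adaptation. We know of no earlier determination of the optimal tradeoff among quality, pre-buffering and underruns on arbitrary sample paths.

**Contributions:** We assume that the lowest quality level has constant bit rate, and that the oracle could deliver $s>1$ times this rate to everyone in each frame. Under these assumptions we prove the following.

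i) A causal policy keeps the utility loss below $\varepsilon$ and makes the underrun rate decay exponentially in the pre-buffering time. This holds on every sample path and every finite horizon, with arbitrary mobility and with users joining and leaving.

ii) If user speed, user density and helper range are bounded, the same policy has no underruns once the pre-buffering time is logarithmic in the local density $n$. The total numbers of users and helpers play no role.

iii) No causal policy improves the leading constant in i) or ii). This gives the exact asymptotic law, Theorem 2, for every lookahead $T\ge2$, every headroom $s>1$, every loss $\varepsilon>0$, and every family of rate-quality profiles of bounded size and slope.

iv) A decentralized version, in which each helper solves a local water-filling problem, avoids all underruns in the setting of ii) with $O(T\varepsilon^{-1}\ln(n/\varepsilon))$ slots of pre-buffering.

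Several ingredients come from earlier work. The quality selection rule is the DPP rule of [1], applied to the request queues of [2]. Exponential weights are classical in scheduling [10], [11]. Allocating by marginal prices follows online matching with concave returns [12], and letting the prices depend on the number of remaining stages is an idea of [13]. Lemma 2 is in the spirit of pathwise martingale inequalities [14]. The new elements are the inequality itself, its use to control deadlines and utility together, and a channel construction showing that it is tight.

Section II sets up the model. Section III gives the policy and the main results. Section IV examines the role of mobility and prefetching, and Section V gives an example and discusses limitations. The longer proofs are in the Appendices.

## II. System Model

Time is divided into slots of one chunk duration, and the slots are grouped into frames $j=0,1,\dots$ of $T\ge2$ slots. A finite set $\mathcal U_j$ of users is present in frame $j$, and each user is present during an interval of frames. There are finitely many helpers.

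### A. Video blocks

The $T$ chunks that user $u$ requests for frame $j$ form its *block* $j$. A choice of quality levels for these chunks is an *option* $(a,v)$, where $a$ is the size of the block and $v$ is its utility. In the notation of [1], $v$ is $\phi_u$ of the average quality of the $T$ chunks. The finite set of options is the *menu* of the block. Menus may vary arbitrarily across users and frames, as they do under variable bit-rate coding.

We assume that the lowest quality level has constant bit rate, after padding if necessary. We measure each user's data in units of its lowest-quality block, and we measure utility relative to that block. Formally, menus come from a family $\mathcal M$ in which every menu contains the *base option* $(1,0)$ and every option satisfies

$$1\le a\le A,\qquad 0\le v\le\Lambda(a-1), \tag{1}$$

for constants $A>1$ and $\Lambda>0$. We write $\bar v=\Lambda(A-1)$.

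### B. Wireless channel and network state

In slot $t$, helper $h$ observes a compact, convex, downward closed region $\mathcal R_h(t)$ of nonnegative vectors and selects $\boldsymbol\mu_h(t)\in\mathcal R_h(t)$. It can then send $\mu_{hu}(t)$ units of data to user $u$. The macro-diversity model of [1] is the case

$$\mathcal R_h(t)=\Big\{\boldsymbol\mu\ge0:\ \sum_u \mu_u/C_{hu}(t)\le1\Big\}, \tag{2}$$

with $\mu_u=0$ if $h$ is out of range or lacks the file of $u$. Helpers with coupled constraints may be merged into one helper. As in [2], outstanding data are not tied to a particular helper.

Let $Y_u(j)$ be the total service offered to $u$ in frame $j$. The set of possible vectors $(Y_u(j))_u$ is the Minkowski sum $\mathcal C_j$ of the regions of that frame.

**Assumption 1 (headroom).** For a known $s>1$, we have $(s,\dots,s)\in\mathcal C_j$ for every $j$. ◊

This is a condition in hindsight. A user may be reachable in only one slot of the frame, and the scheduler does not know in advance which one.

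**Assumption 2 (geometry).** Users have positions $\chi_u(j)\in\mathbb R^2$ with three properties. Two users that one helper can serve in the same slot of frame $j$ are within distance $1$. Every half-open axis-parallel unit square contains at most $n$ users. Each user moves at most a distance $\nu>0$ from one frame to the next. ◊

Any network with at most $n$ users at a time satisfies Assumption 2, since we may assign them all the same position. We write $n=\infty$ when Assumption 2 is not imposed. The regions, menus and user sets, which we call the *sample path*, are otherwise arbitrary.

**Definition 1.** A *causal policy* selects options and rate vectors without knowledge of future rate regions, and it transmits data of block $j$ no earlier than frame $j$. With a pre-buffering time of $D\ge1$ frames, block $j$ is played in frame $j+D$. The block is *late* if its user is present in that frame and has not received the whole block before the frame begins. ◊

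A session that is watched to the end is modeled by appending $D$ dummy blocks whose only option is $(1,0)$.

## III. Problem Formulation and Optimal Scheduling Policy

Our benchmark is the $T$-slot lookahead value of [1],

$$\phi_j^{\rm opt}=\max\Big\{\sum_{u\in\mathcal U_j}v_u:\ (a_u,v_u)\text{ is an option for block $j$ of $u$},\ (a_u)_u\in\mathcal C_j\Big\}.$$

Let $(a_u(j),v_u(j))$ be the options that a policy selects. Over the first $F$ frames, the number of blocks and the utility loss are

$$S_F=\sum_{j<F}|\mathcal U_j|,\qquad \Delta_F=\sum_{j<F}\Big(\phi_j^{\rm opt}-\sum_{u\in\mathcal U_j}v_u(j)\Big).$$

Let $Z_F$ be the number of late blocks with $j+D<F$. Counting only on-time utility would add at most $\bar v$ to the loss per late block.

**Definition 2.** $D^*(n,\beta,\varepsilon)$ is the least $D$ for which some causal, possibly randomized, policy satisfies

$$\limsup_{F\to\infty}\frac{\mathbb E[Z_F]}{S_F}\le\beta,\qquad \limsup_{F\to\infty}\frac{\mathbb E[\Delta_F]}{S_F}\le\varepsilon \tag{3}$$

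on every sample path that obeys Assumptions 1 and 2 and has $S_F\to\infty$. ◊

Two functions determine $D^*$. The first measures the utility cost of reserving headroom. For a menu $\mathsf M$ and $b\ge1$, let $\hat v_{\mathsf M}(b)$ be the largest mean utility of a mixture of its options with mean size at most $b$. This function is concave and nondecreasing. For $\delta\in[0,1]$ and $\varepsilon>0$, define

$$\ell(\delta)=\sup_{\mathsf M\in\mathcal M}\ \max_{(a,v)\in\mathsf M}\big\{v-\hat v_{\mathsf M}((1-\delta)a+\delta s)\big\}, \tag{4}$$

$$\delta(\varepsilon)=\sup\{\delta\in[0,1]:\ell(\delta)\le\varepsilon\},\qquad s_\delta=1+\delta(s-1).$$

The function $\ell$ is convex, with $\ell(0)=0$ and $0\le\ell(\delta)\le\delta\bar v$. Hence $\delta(\varepsilon)>0$, and $\ell(\delta)<\varepsilon$ whenever $\delta<\delta(\varepsilon)$.

The second function converts headroom into an exponent. For $z>0$, set $m_0=1$ and $G_0=1-z$, and for $k\ge1$ set

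$$\eta_k=1+z-\frac1{m_{k-1}},\qquad G_k=m_{k-1}e^{-\eta_k},\qquad m_k=\frac{1-G_k}{z}. \tag{5}$$

We write $G_k(z)$ to show the argument, and we put $G_\infty(z)=1/(1+z)$.

**Lemma 1.** We have $1=m_0>m_1>\dots>1/(1+z)$, and

$$e^{-\eta}(G_{k-1}+m_{k-1}\eta)\le G_k\quad\text{for all }\eta\ge0,\ k\ge1. \tag{6}$$

For $L\in\{2,3,\dots,\infty\}$ and $\sigma>1$, the equation

$$e^{x}\,G_L(\sigma x)=1 \tag{7}$$

has a unique positive root $x_L(\sigma)$, and its left side is less than $1$ for $0<x<x_L(\sigma)$. The root is continuous and increasing in $\sigma$, and $x_T(\sigma)\downarrow x_\infty(\sigma)$ as $T\to\infty$.

*Proof:* See Appendix A. ∎

**Remark 1.** The limit $x_\infty(\sigma)$ solves $e^x=1+\sigma x$. It is the tail exponent of a single queue with one unit of arrivals per frame and i.i.d. exponential service amounts of mean $\sigma$. Theorem 2 shows that, for long lookahead, the worst multiuser network has the exponent of this queue. ◊

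### A. Dynamic scheduling policy

The policy has a *joint* version, for which $L=T$, and a *sequential* version, for which $L=\infty$. Its parameters are

$$V>0,\qquad \delta\in(0,1],\qquad 1<\sigma<s_\delta,\qquad 0<x<x_L(\sigma).$$

We put $z=\sigma x$ and define

$$\gamma=1-e^xG_L(z)\in(0,1),\qquad K=\Lambda V+A+\frac2x\Big(\ln\frac1x\Big)^+,\qquad g(q)=\frac{e^{x(q-K)}}{x^2}.$$

The choice of $K$ ensures that $g(q)\le1$ for $q\le\Lambda V+A$.

*1) Control actions at the users:* Each user keeps a first-in first-out request queue, which is empty when the user joins. Let $Q_u(j)$ be its length at the start of frame $j$. At the end of the frame, the user computes the residual $W_u(j)=(Q_u(j)-Y_u(j))^+$. It requests block $j$ with the option that maximizes

$$Vv-aW_u(j), \tag{8}$$

breaking ties toward smaller size. Thus $Q_u(j+1)=W_u(j)+a_u(j)$. By (1), the base option is selected whenever $W_u(j)\ge\Lambda V$. Nothing is dropped from the queue, and no advance knowledge of the menus is needed.

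*2) Control actions at the helpers:* The decisions of a frame are made in rounds $i=1,\dots,R$. In the joint version a round is a slot, so $R=T$, and all helpers decide together. In the sequential version the helpers decide one after another at the start of each slot, each in a round of its own. In that version we replace every $m_k$ and $G_k$ by $1/(1+z)$.

Let $y_{u,i}$ be the service allocated to $u$ in round $i$, and let $Y_{u,i}=y_{u,1}+\dots+y_{u,i}$. The helpers of round $i$ choose their rate vectors to maximize

$$\sum_u\int_{Y_{u,i-1}}^{Y_{u,i-1}+y_{u,i}}\pi_{u,i}(y)\,dy, \tag{9}$$

where

$$\pi_{u,i}(y)=(Q_u(j)-y)^++m_{R-i}\,x\,g(Q_u(j)+1-y). \tag{10}$$

The first term of (10) is the usual DPP weight, and the second protects the deadlines. Since $\pi_{u,i}$ is decreasing, (9) is a concave program. In the sequential version a helper needs only the number $Q_u(j)-Y_{u,i-1}$ from each neighboring user, and helpers with no common user can decide in parallel. For the region (2), the solution is water-filling: the products of $C_{hu}(t)$ and the final price are equal among the users served.

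### B. Derivation of the scheduling policy

Write $\pi_{u,i}=\pi_{u,i}(Y_{u,i})$ for the price at the end of round $i$. The optimality condition for (9) states that every helper $h$ of that round satisfies

$$\sum_u\pi_{u,i}\,\mu_{hu}(t)\ge\sum_u\pi_{u,i}\,\mu^*_u\qquad\text{for all }\boldsymbol\mu^*\in\mathcal R_h(t). \tag{11}$$

An oracle may serve each user in the round where that user's price is lowest. We must therefore compare what a user pays over the frame with its *minimum* price. The coefficients (5) are designed for this comparison.

**Lemma 2.** Let $w_1,\dots,w_R\ge0$, let $H_i=w_1+\dots+w_i$, and let $b_i=m_{R-i}e^{-H_i}$. In both versions,

$$\sum_{i=1}^Rb_iw_i+e^{-H_R}-z\min_i b_i\le G_L(z).$$

*Proof:* In both versions (6) holds, $G_k=1-zm_k$, $0<m_k\le1$, and $G_R=G_L(z)$. Let $\Sigma_i=\sum_{l\le i}b_lw_l$. By (6), the sequence $\Sigma_i+G_{R-i}e^{-H_i}$ is nonincreasing, and it equals $G_R$ at $i=0$. Since $e^{-w}(1+m_kw)\le1$ for $w\ge0$, the sequence $\Sigma_i+e^{-H_i}$ is also nonincreasing. Hence, for every $i\ge1$,

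$$\Sigma_R+e^{-H_R}-zb_i\le\Sigma_i+(1-zm_{R-i})e^{-H_i}=\Sigma_i+G_{R-i}e^{-H_i}\le G_R.\qquad∎$$

Lemma 2 gives a drift inequality for each user separately, with the Lyapunov function $f(q)=q^2/2+g(q)$. In the next statement we omit $u$ and $j$, and write $Q'=Q_u(j+1)$.

**Lemma 3.** For every $w\ge\sigma$,

$$f(Q')-f(Q)+\sum_i\pi_iy_i-w\min_i\pi_i\le(a-w)W+\frac{A^2}2+1-\gamma g(Q). \tag{12}$$

*Proof:* Split $\pi_i=\pi_i'+\pi_i''$ into the two terms of (10). For the first term, $\min_i\pi_i'=W$ and

$$\sum_i\pi_i'y_i\le\int_0^Y(Q-y)^+dy=\tfrac12(Q^2-W^2).$$

Since $Q'=W+a$, this gives

$$\tfrac12Q'^2-\tfrac12Q^2+\sum_i\pi_i'y_i-w\min_i\pi_i'\le(a-w)W+\tfrac12A^2. \tag{13}$$

For the second term, apply Lemma 2 with $w_i=xy_i$ and multiply by $g(Q+1)=e^xg(Q)$. The result is

$$g(Q+1-Y)+\sum_i\pi_i''y_i-\sigma\min_i\pi_i''\le(1-\gamma)g(Q). \tag{14}$$

If $W<\Lambda V$, then $g(Q')\le1$. Otherwise $a=1$ and $Q'=Q+1-Y$. In both cases $g(Q')\le1+g(Q+1-Y)$. Now add (13) and (14), and use $w\ge\sigma$ and $\min_i\pi_i\ge\min_i\pi_i'+\min_i\pi_i''$. ∎

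### C. Optimality

The first result is non-asymptotic. Put

$$B=A\Lambda V+\tfrac12A^2+1,\qquad \alpha=\min\Big\{1,\ \ln\frac{s_\delta}{\sigma},\ \frac{\gamma}{4\nu}\Big\}.$$

**Theorem 1.** On every sample path satisfying Assumption 1, both versions of the policy satisfy, for all $F$ and $D$,

$$\Delta_F\le\Big(\ell(\delta)+\frac{A^2+2}{2V}\Big)S_F, \tag{15}$$

$$Z_F\le\frac{Bx^2}{\gamma}\,e^{-x(D-1-K)}\,S_F. \tag{16}$$

If Assumption 2 also holds, then no block is ever late, provided that

$$D\ge1+K+\frac1x\ln\frac{144\,x^2(2B+K^2+1)\,n}{\gamma\alpha^2}. \tag{17}$$

*Proof:* See Appendix B. ∎

Our main result is that the exponents attained by the joint version are the best possible.

**Theorem 2.** Fix $T\ge2$, $s>1$, $\nu>0$, $\varepsilon>0$ and a family $\mathcal M$ as in Section II-A. Let $n\le\infty$ and $\beta\ge0$ vary so that $\min\{n,1/\beta\}$ is finite and tends to infinity. Then

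$$\boxed{\ \frac{D^*(n,\beta,\varepsilon)}{\ln\min\{n,1/\beta\}}\longrightarrow\frac1{x_T\big(1+(s-1)\,\delta(\varepsilon)\big)}\ } \tag{18}$$

The lower bound holds already for one helper with regions of the form (2), a fixed set of users, and a single menu known in advance.

*Proof:* See Appendix C. ∎

For a fixed density, Theorem 1 gives a deadline version of the DPP tradeoff.

**Corollary 1.** Under Assumptions 1 and 2, for every $\varepsilon\in(0,1/2]$ the sequential version can be tuned so that $\Delta_F\le\varepsilon S_F$ for all $F$ and no block is late, with

$$D=O\big(\varepsilon^{-1}\ln(n/\varepsilon)\big).$$

The implied constant depends only on $A$, $\Lambda$, $s$ and $\nu$.

*Proof:* See Appendix B. ∎

## IV. Pre-Buffering, Mobility and Prefetching

The scheduling decisions depend on neither $n$ nor $\nu$. These enter only through (17), which a user can evaluate before its session starts. No delay estimation or re-buffering rule is needed.

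### A. The speed limit cannot be dropped

The bound (16) holds under arbitrary mobility, but (17) does not. Let $s<2$ and take $2^r$ users, all initially *contenders*. In each of the frames $0,\dots,r-1$, place the contenders in widely separated pairs, each pair with its own helper. Every other user gets a private link that carries $s$ units per frame.

In the first slot of the frame, a pair has the region $\mu_1+\mu_2\le s$. One of the two receives at most $s/2$. That user is disconnected for the rest of the frame and remains a contender. The other is offered $s$ units in the second slot and stops being a contender.

Assumption 1 holds, and so does Assumption 2 with $n=2$, apart from the speed limit. The last contender receives at most $rs/2$ units in $r$ frames. A deterministic policy with no late blocks therefore needs $D\ge(1-s/2)r$, which grows with the size of the network.

### B. Slot sharing and prefetching

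The policy of [1] gives each slot of a helper to one user. With $n$ users at one helper, it needs at least $n$ slots of pre-buffering to avoid all underruns, whatever the value of $V$. The logarithmic bound (17) uses the sharing within a slot that the region (2) permits.

Definition 1 follows the request schedule of [1]. If block $j$ may instead be transmitted from frame $j-D'$ onward, Appendix C applies with $D+D'$ in place of $D$. The lower bound in (18) then constrains the total playback buffer, measured in frames.

## V. Numerical Example, Discussion and Conclusions

Take the single menu $\{(1,0),(5,1)\}$ and $s=3$. Then $\ell(\delta)=\delta/2$, so the argument of $x_T$ in (18) is $\min\{3,1+4\varepsilon\}$. The last two columns below give $(\ln10)/x_T$. This is the asymptotic cost, in frames of pre-buffering, of a tenfold increase in $\min\{n,1/\beta\}$.

| $\varepsilon$ | $x_2$ | $x_\infty$ | Cost for $T=2$ | Cost as $T\to\infty$ |
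|---|---|---|---|---|
| 0.10 | 1.76 | 0.64 | 1.3 | 3.6 |
| 0.25 | 2.64 | 1.26 | 0.9 | 1.8 |
| 0.50 | 3.29 | 1.90 | 0.7 | 1.2 |

The law (18) has a simple reading. The tolerated utility loss buys a fraction $\delta(\varepsilon)$ of the available headroom, and this fraction fixes the exponent of the underrun rate. To leading order, the pre-buffering that brings the underrun rate down to $1/n$ suffices to eliminate underruns.

Three limitations remain. The additive constants in Theorem 1 are not optimized and can dominate at moderate $n$. The converse uses peak rates that differ by factors polynomial in the number of users, so a smaller constant may be possible when the dynamic range is bounded. Finally, for finite $T$ we attain the exact exponent only with the joint version, which coordinates helpers that share users. Whether one local decision per helper and slot can attain it is open.

## Appendix A: Proof of Lemma 1

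Suppose that $1/(1+z)<m_{k-1}\le1$, which is true for $k=1$. Then $0<\eta_k\le z$ and $G_{k-1}<1/(1+z)$. Moreover,

$$G_{k-1}+m_{k-1}\eta_k=m_{k-1}. \tag{19}$$

Differentiation shows that $\eta_k$ is the unique maximizer of the left side of (6), and that the maximum is $G_k$. Comparison with $\eta=0$ gives $G_k>G_{k-1}$, so $m_k<m_{k-1}$. Substituting $\eta=zr$ gives

$$G_k=\max_{0\le r\le1}e^{-zr}\big(r+(1-r)G_{k-1}\big). \tag{20}$$

At the maximizer $r=\eta_k/z$, the bound on $G_{k-1}$ yields

$$G_k\le\frac{e^{-\eta_k}(1+\eta_k)}{1+z}<\frac1{1+z}.$$

Thus $m_k>1/(1+z)$, which completes the induction.

We have $G_1=e^{-z}$, and log-convexity is preserved by sums, products and suprema. By (20), $\Gamma(z)=-\ln G_L(z)$ is therefore concave for finite $L$. It is also concave for $L=\infty$. For $L\ge2$,

$$\ln(1+z)\le\Gamma(z)<z,\qquad\text{and}\qquad \Gamma(z)\le1+\ln z\ \text{ for }z\ge1.$$

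The last bound follows from $G_L\ge G_2$ by taking $r=1/z$ in (20).

Hence $\Gamma$ is strictly increasing, and $\Gamma(z)/z$ decreases continuously from $1$ to $0$. The decrease is strict: otherwise concavity would make $\Gamma$ linear near $0$, necessarily with slope $1$, contradicting $\Gamma(z)<z$.

Equation (7) reads $\Gamma(z)/z=1/\sigma$ with $z=\sigma x$, and at its root $x=\Gamma(z)$. This proves the claims for fixed $L$.

Finally, $G_k$ is increasing and bounded, so

$$G_k-G_{k-1}=m_{k-1}(e^{-\eta_k}-1+\eta_k)\to0.$$

It follows that $\eta_k\to0$ and $G_k\uparrow1/(1+z)$. The roots of (7) therefore decrease to $x_\infty(\sigma)$. ∎

## Appendix B: Proof of Theorem 1 and of Corollary 1

Fix a frame $j$, and let the options $(a_u^*,v_u^*)$ attain $\phi_j^{\rm opt}$. Put

$$y_u^*=(1-\delta)a_u^*+\delta s\ge s_\delta.$$

By Assumption 1 and convexity, $\mathbf y^*\in\mathcal C_j$. We can thus write $\mathbf y^*=\sum_{t,h}\boldsymbol\mu_h^*(t)$ with $\boldsymbol\mu_h^*(t)\in\mathcal R_h(t)$. Summing (11) over the helpers and slots of the frame gives

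$$\sum_u\sum_i\pi_{u,i}y_{u,i}\ge\sum_uy_u^*\min_i\pi_{u,i}. \tag{21}$$

Apply (12) with $w=y_u^*$, and sum over $u\in\mathcal U_j$ and $j<F$. For each user the increments of $f$ telescope to a nonnegative number, since the queue starts at $0$ and $f$ is increasing on $[0,\infty)$. Together with (21), this gives

$$0\le\sum_{j<F}\sum_{u\in\mathcal U_j}\Big[(a_u-y_u^*)W_u+\tfrac12A^2+1-\gamma g(Q_u(j))\Big]. \tag{22}$$

*Utility.* The option selected in (8) is at least as good as any mixture of options, so

$$Vv_u-a_uW_u\ge V\hat v_{\mathsf M}(y_u^*)-y_u^*W_u,$$

where $\mathsf M$ is the current menu of $u$. By (4), $\hat v_{\mathsf M}(y_u^*)\ge v_u^*-\ell(\delta)$. Hence

$$(a_u-y_u^*)W_u\le V\big(v_u-v_u^*+\ell(\delta)\big).$$

Substituting in (22) and dropping the term in $g$ proves (15).

*Underrun rate.* Either $W_u<\Lambda V$ or $a_u=1$. Therefore

$$(a_u-w)W_u\le A\Lambda V\qquad\text{for every }w\ge1. \tag{23}$$

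Now (22) gives $\sum_{j<F}\sum_ug(Q_u(j))\le BS_F/\gamma$.

If block $j$ of user $u$ is late, then part of it is still queued at the start of frame $j+D$, and so are all of the blocks $j+1,\dots,j+D-1$. Thus

$$Q_u(j+D)>D-1. \tag{24}$$

It follows that $Z_F\,g(D-1)\le BS_F/\gamma$, which is (16).

*No underruns.* Fix a point $o\in\mathbb R^2$ and define

$$\rho_u(j)=e^{-\alpha|\chi_u(j)-o|},\qquad \Phi(j)=\sum_{u\in\mathcal U_j}\rho_u(j)f(Q_u(j)).$$

Tile the plane by unit squares with a corner at $o$. In each quadrant, the square with indices $i,k\ge0$ is at distance at least $(i+k)/2$ from $o$. Since $\alpha\le1$,

$$\sum_u\rho_u(j)\le\frac{4n}{(1-e^{-\alpha/2})^2}\le\frac{36n}{\alpha^2}=:\Omega.$$

The users that one helper can serve in one slot have weights within a factor $e^\alpha$ of each other. Multiplying (11) by the smallest of these weights gives

$$\sum_u\rho_u\pi_{u,i}\mu_{hu}(t)\ge e^{-\alpha}\sum_u\rho_u\pi_{u,i}\mu_{hu}^*(t).$$

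Summing over the frame and using $e^{-\alpha}y_u^*\ge\sigma$, we obtain

$$\sum_u\rho_u\sum_i\pi_{u,i}y_{u,i}\ge\sigma\sum_u\rho_u\min_i\pi_{u,i}.$$

By (12) with $w=\sigma$, and by (23),

$$\sum_{u\in\mathcal U_j}\rho_u(j)f(Q_u(j+1))\le\Phi(j)+\sum_{u\in\mathcal U_j}\rho_u(j)\big[B-\gamma g(Q_u(j))\big]. \tag{25}$$

For $q\ge0$ we have $q^2/2\le K^2+((q-K)^+)^2\le K^2+g(q)$, because $y^2\le e^y$ for $y\ge0$. Thus $g\ge(f-K^2)/2$, and the right side of (25) is at most

$$(1-\gamma/2)\Phi(j)+(B+K^2/2)\Omega.$$

Between frames, motion multiplies each weight by at most $e^{\alpha\nu}\le(1-\gamma/4)^{-1}\le2$. Departures only decrease the potential. Arrivals add at most $\Omega$, since $f(0)\le1$. Using $1-\gamma/2\le(1-\gamma/4)^2$, we get

$$\Phi(j+1)\le(1-\gamma/4)\Phi(j)+(2B+K^2+1)\Omega.$$

Since $\Phi(0)\le\Omega$, induction gives $\Phi(j)\le4(2B+K^2+1)\Omega/\gamma$ for all $j$ and all $o$. For a given user and frame, choose $o=\chi_u(j)$. Then

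$$g(Q_u(j))\le\frac{144(2B+K^2+1)n}{\gamma\alpha^2}.$$

Under (17) this implies $Q_u(j)\le D-1$. By (24), no block is late. ∎

*Proof of Corollary 1.* Take

$$\delta=\varepsilon\min\Big\{1,\frac1{2\bar v},\frac1{s-1}\Big\},\qquad x=\frac{\delta(s-1)}4,\qquad \sigma=1+2x,\qquad V=\frac{A^2+2}{\varepsilon}.$$

Then $1<\sigma<s_\delta$ and $x\le1/4$. Since $e^x\le1+x+x^2$ and $1+\sigma x=1+x+2x^2\le2$, we have $\gamma\ge x^2/2$. In particular $x<x_\infty(\sigma)$.

The right side of (15) is at most $\varepsilon S_F$. Moreover, $1/x$ and $B$ are $O(\varepsilon^{-1})$, both $1/\gamma$ and $1/\alpha$ are $O(\varepsilon^{-2})$, and $K=O(\varepsilon^{-1}\ln(1/\varepsilon))$. Substitution in (17) proves the claim. ∎

## Appendix C: Proof of Theorem 2

Write $x^*=x_T(s_{\delta(\varepsilon)})$.

*Achievability.* Fix $x\in(0,x^*)$. By Lemma 1 there are $\delta<\delta(\varepsilon)$ and $\sigma\in(1,s_\delta)$ with $x<x_T(\sigma)$. Since $\ell(\delta)<\varepsilon$, a large fixed $V$ makes the right side of (15) at most $\varepsilon S_F$. Use (17) when $n\le1/\beta$, and (16) otherwise. This gives

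$$D^*\le x^{-1}\ln\min\{n,1/\beta\}+O(1).$$

Now let $x\uparrow x^*$.

*Converse.* Let $N=\lfloor\min\{n,1/\beta\}\rfloor$ and fix $\theta\in(0,1/3)$. Suppose that, for arbitrarily large $N$, some policy satisfies (3) with $D\le(1-3\theta)(\ln N)/x^*$.

If $\delta(\varepsilon)=1$, put $\delta=1$. Otherwise choose $\delta\in(\delta(\varepsilon),1)$ close to $\delta(\varepsilon)$. In either case we can arrange that

$$D\le(1-2\theta)\frac{\ln N}{x},\qquad\text{where now }x=x_T(s_\delta). \tag{26}$$

When $\delta<1$ we have $\ell(\delta)>\varepsilon$, so some menu $\mathsf M$ has an option $(a,v)$ with

$$v-\hat v_{\mathsf M}(a_\delta)>\varepsilon,\qquad a_\delta:=(1-\delta)a+\delta s. \tag{27}$$

This forces $a>s$. All blocks will have this menu. When $\delta=1$, any one menu will do.

We will make the airtime cost of serving a user a martingale. A causal policy gains nothing on average by timing its transmissions, whereas the oracle serves each user in its cheapest slot.

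*Step 1: the cost process within a frame.* Use (5) with $z=s_\delta x$, so that $G_T=e^{-x}$. For $i=1,\dots,T$, define

$$r_i=\frac{\eta_{T-i+1}}z,\qquad H_i=z(r_1+\dots+r_i),\qquad \zeta_i=e^{x-H_i},\qquad \lambda_i=m_{T-i}\zeta_i.$$

By Lemma 1, $0<r_i<1$ for $i<T$, and $r_T=1$. Let $\tau\in\{1,\dots,T\}$ be random with $\mathbb P(\tau=i\mid\tau\ge i)=r_i$, and write $q_i=\mathbb P(\tau=i)>0$.

From (5), $\lambda_1=1$, $\lambda_T=\zeta_T$, and $\lambda_{i+1}=G_{T-i}\zeta_i$ for $i<T$. From (19), $r_i+(1-r_i)G_{T-i}=m_{T-i}$. Hence $\lambda_i=r_i\zeta_i+(1-r_i)\lambda_{i+1}$ for $i<T$, and backward induction gives

$$\mathbb E[\zeta_\tau\mid\tau\ge i]=\lambda_i,\qquad \mathbb E[\zeta_\tau]=1. \tag{28}$$

Let $\bar\lambda=\mathbb E[\lambda_\tau]$ and $I=\mathbb E[\zeta_\tau\ln\zeta_\tau]$. Since $T\ge2$, the variable $\zeta_\tau$ is not constant, so $I>0$. By (28),

$$\mathbb E[\zeta_\tau H_\tau]=z\sum_ir_i\,\mathbb P(\tau\ge i)\,\lambda_i=z\bar\lambda.$$

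Therefore

$$I=x-z\bar\lambda=x(1-s_\delta\bar\lambda). \tag{29}$$

*Step 2: the network.* Fix a small $\omega>0$, independent of $N$. There is one helper, with $M=\lceil\omega N\rceil$ *fluctuating* users. If $\delta<1$, there are also $M'=N-M$ *steady* users, and we put $\kappa=(s-1)\bar\lambda/(a-s)$. If $\delta=1$, there are no steady users and $\kappa=0$. Assumption 2 holds, as there are at most $n$ users.

Time is divided into episodes of $J=\lfloor(1-\theta)(\ln N)/I\rfloor$ frames. For large $N$, (26) gives $D/J\le(1-\theta)I/x$. By (29),

$$1-D/J\ge s_\delta\bar\lambda+\xi,\qquad \xi:=\theta I/x>0. \tag{30}$$

Number the frames of an episode $0,\dots,J-1$. For each fluctuating user $u$, draw independent copies $\tau_{u,j}$ of $\tau$, and put $P_u(j)=\prod_{l<j}\zeta_{\tau_{u,l}}$. In the slot $t$ that is the $i$-th of frame $j$, the cost of $u$ is

$$p_u(t)=\begin{cases}P_u(j)\,\lambda_i,& i\le\tau_{u,j},\\ P_u(j)\,\zeta_{\tau_{u,j}},& i>\tau_{u,j}.\end{cases}$$

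The rate region, which has the form (2), is

$$\frac1M\sum_{u\text{ fluct.}}p_u(t)\mu_u+\frac{\kappa}{M'}\sum_{u\text{ steady}}\mu_u\le s\Big((1+\omega)q_i\lambda_i+\frac\kappa T\Big). \tag{31}$$

The right sides sum over a frame to $c=s((1+\omega)\bar\lambda+\kappa)$.

Let $\mathcal F_t$ record all $\tau_{u,l}$ with $l<j$, together with the values $\min\{\tau_{u,j},i\}$. It determines the regions of the episode up to slot $t$. By (28),

$$\mathbb E[P_u(J)\mid\mathcal F_t]=p_u(t). \tag{32}$$

*Step 3: a typical episode.* Let $\mathcal G$ be the event that

$$\frac1M\sum_uP_u(j)1\{\tau_{u,j}=i\}\le(1+\omega)q_i\qquad\text{for all }j<J,\ i\le T, \tag{33}$$

$$\frac1M\sum_uP_u(J)\ge1-\omega,\qquad \max_uP_u(J)\le\omega M, \tag{34}$$

where $u$ ranges over the fluctuating users. We claim that $\mathbb P(\mathcal G)\to1$ as $N\to\infty$.

As $d\downarrow0$, we have $d^{-1}\ln\mathbb E[\zeta_\tau^{1+d}]\to I$. We can therefore fix $d\in(0,1]$, independent of $N$, such that

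$$\mathbb E[P_u(j)^{1+d}]\le N^{(1-\theta/2)d}\qquad\text{for all }j\le J.$$

The von Bahr–Esseen inequality [15] states that independent mean-zero variables $X_k$ satisfy $\mathbb E|\sum_kX_k|^p\le2\sum_k\mathbb E|X_k|^p$ for $1\le p\le2$. The averages in (33) and (34) have i.i.d. terms, with means $q_i$ and $1$ respectively. Applying the inequality with $p=1+d$, and then Markov's inequality, shows that each of these $JT+1$ conditions fails with probability

$$O\big(M^{-d}N^{(1-\theta/2)d}\big)=O(N^{-\theta d/2}).$$

Markov's inequality and a union bound over $u$ give the same estimate for the condition on the maximum. Since $J=O(\ln N)$, the claim follows.

On $\mathcal G$, sending one unit to each fluctuating user in slot $\tau_{u,j}$ uses at most $(1+\omega)q_i\lambda_i$ of the budget of slot $i$. Sending $1/T$ to each steady user in every slot uses $\kappa/T$. Multiplying by $s$ shows that Assumption 1 holds.

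When $\delta<1$, the oracle can instead give the fluctuating users one unit each. This leaves a budget of at least $(s-1)\bar\lambda+s\kappa=\kappa a$ over the frame, which delivers $a$ units to every steady user. Hence

$$\phi_j^{\rm opt}\ge M'v. \tag{35}$$

We generate the sample path by drawing the episodes independently, each conditioned on $\mathcal G$. Every resulting path satisfies both assumptions. The ratios in (3) are bounded, so by the reverse Fatou lemma (3) also holds in expectation over the path. Since $\beta N\le1$, we have $\mathbb E[Z_F]\le2F$ for all large $F$.

*Step 4: the budget of a causal policy.* Fix an episode, and condition on the earlier episodes and on the randomness of the policy. Let $X_u$ be the total service offered to $u$ in this episode.

Extend the policy to the unconditioned law of the episode by letting it transmit nothing once the history is incompatible with $\mathcal G$. Its rates in slot $t$ are then $\mathcal F_t$-measurable. By (31) and (32), under the unconditioned law,

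$$\mathbb E\Big[\frac1M\sum_{u\text{ fluct.}}P_u(J)X_u+\frac\kappa{M'}\sum_{u\text{ steady}}X_u\Big]\le Jc.$$

The variable inside is nonnegative, so its expectation given $\mathcal G$ is at most $Jc/\mathbb P(\mathcal G)$.

Each of the first $J-D$ blocks of a user in the episode has size at least $1$. It is either late or transmitted entirely within the episode. Let $Z$ be the number of these blocks that are late, over all users. On $\mathcal G$, (34) gives

$$\frac1M\sum_{u\text{ fluct.}}P_u(J)X_u\ge(1-\omega)(J-D)-\omega Z.$$

Let $F$ be a large multiple of $J$. Let $b_F$ be the expected service per steady user and per frame over the first $F$ frames, with $b_F=0$ if there are no steady users. Summing over the episodes and using (30), we obtain

$$(1-\omega)(s_\delta\bar\lambda+\xi)-2\omega+\kappa b_F\le\frac{s((1+\omega)\bar\lambda+\kappa)}{\mathbb P(\mathcal G)}.$$

The constants $\bar\lambda$, $\kappa$ and $\xi$ depend on neither $\omega$ nor $N$. Taking $\omega$ small and then $N$ large gives

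$$\kappa b_F\le(s-s_\delta)\bar\lambda+s\kappa-\xi/2. \tag{36}$$

*Step 5: the contradiction.* If $\delta=1$, then $\kappa=0$ and $s_\delta=s$, so (36) reads $0\le-\xi/2$, which is false.

If $\delta<1$, then $(s-s_\delta)\bar\lambda=(1-\delta)\kappa(a-s)$, and (36) becomes

$$b_F\le a_\delta-\frac{\xi}{2\kappa}.$$

Of the $M'F$ blocks of the steady users with index below $F$, all but at most $Z_F+M'D$ are fully received in the first $F$ frames. For large $F$, the expected fraction of exceptions is at most $3/M'$.

Replace each exception by the base option. This produces a mixture of options of $\mathsf M$ with mean size at most $b_F+3/M'$, which is at most $a_\delta$ for large $N$. The mean utility of a steady user's block is therefore at most $\hat v_{\mathsf M}(a_\delta)+3\bar v/M'$. A block of a fluctuating user has utility at most $\bar v$. By (35),

$$\frac{\mathbb E[\Delta_F]}{NF}\ge\frac{M'}N\big(v-\hat v_{\mathsf M}(a_\delta)\big)-\frac{(M+3)\bar v}{N}.$$

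By (27), the right side exceeds $\varepsilon$ when $\omega$ is small and $N$ is large, and it does not depend on $F$. This contradicts (3). Letting $\theta\downarrow0$ completes the proof. ∎
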